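# Few-Shot Analog Coding with Noiseless Feedback and Unknown SNR: A Sharp Condition for a Bounded Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of one uniform source symbol over $N\ge2$ uses of an additive white Gaussian noise (AWGN) channel with noiseless feedback, when neither terminal knows the signal-to-noise ratio (SNR). Under an average power constraint, a single scheme can keep the mean squared error within a constant factor of the Shannon bound at every SNR if and only if $N\ge3$. The constant depends on $N$. More generally, for $p$th-power distortion and a bound on the $q$th moment of the inputs, $1\le q\le\infty$, such a scheme exists if and only if $1/p+(N-1)/q>1$. The scheme feeds back only the first output. It uses an expansion whose signal levels overlap, in place of guard gaps. If the decoder alone is told the SNR, a constant factor is achievable for every $N\ge 2$, even with bounded inputs.

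## I. Introduction

Suppose that a real source symbol must be delivered in $N$ uses of an AWGN channel, where $N$ is small. The mean squared error $D$ cannot decay faster than $\mathsf{SNR}^{-N}$. The known ways of approaching this order fall into three groups.

With *known SNR and feedback*, the linear scheme of Elias [1] meets the Shannon bound exactly for a Gaussian source. It underlies the Schalkwijk–Kailath code [2], [3]. Its gains are tuned to the noise level. The long-block results for mismatched or unknown noise in [4], [5] keep the rate fixed and let the transmit power follow the noise.

With *known SNR and no feedback*, Taherzadeh and Khandani [6] attain $D=O(\mathsf{SNR}^{-N})$ with a family of maps indexed by the SNR.

With *unknown SNR*, one map must serve all noise levels. Ziv [7] showed that regularity of the map limits the decay of $D$. A map in [6] loses a factor $2^{O(\sqrt{\log\mathsf{SNR}})}$. Maddah-Ali and Mohajer [8] reduced this factor to $O((\log\mathsf{SNR})^{10N})$, with an encoder and a decoder that both ignore the SNR. Their progressive expansion leaves the first and last letter unused at each level, so that a carry caused by the noise cannot reach the more significant digits.

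That scheme must guard every level, because the transmitter does not know where the noise will land. A transmitter with feedback sees each carry after it happens. This raises a question: *can feedback replace the guard letters and remove the loss?* A pilot does not settle it, since a shot spent only on training lowers the exponent from $N$ to $N-1$. Reporting the carry is also delicate. The receiver must learn its position, and the number of possible positions is unbounded.

In this paper, we answer the question for uniform sources and noiseless feedback. When neither terminal knows the SNR, under squared error and average power, the loss for one source symbol can be made bounded with three or more shots, and cannot with two. This is a case of an exact condition on the moments of the error and of the inputs. To our knowledge, neither direction was known. The converse assumes no regularity of the encoder or the decoder beyond measurability.

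Several ingredients are borrowed. Round-robin splitting of digits appears in [6], [8], and the role of the two extreme letters is taken from [8]. Describing the source by its position under a posterior distribution is the idea of posterior matching [4]. Large amplitudes on rare events are used in [2], [3]. Choosing among several scramblings of a digit string is known as guided scrambling [9]. The density in Lemma 1 is a refinable function in the sense of [10].

**Notation.** We write $|I|$ for Lebesgue measure, $3I$ for the concentric interval of three times the length, and $[u\pm\delta]$ for $[u-\delta,u+\delta]$. Logarithms are in base 2 unless indicated. The constants $c,C>0$ may change from line to line and never depend on the noise level.

## II. Problem Formulation

The source $U$ is uniform on $[0,1)^M$. The channel is
$$Y_n=X_n+Z_n,\qquad n=1,\dots,N,$$
where the $Z_n$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $U$. A scheme consists of Borel maps
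$$X_n=\phi_n(U,Y_1,\dots,Y_{n-1}),\qquad \hat U=\psi(Y_1,\dots,Y_N).$$
Fix $0<p<\infty$ and $1\le q\le\infty$.

- Input constraint: $\|X_n\|_{L^q}\le1$ for every $n$ and every $\sigma>0$.
- Distortion: $D_p(\sigma)=\mathbb E\|\hat U-U\|^p$.

Thus $q=2$ is the average power constraint, with $\mathsf{SNR}=\sigma^{-2}$, and $q=\infty$ is the peak constraint. As in [8], a scheme is *channel-agnostic* if the $\phi_n$ do not depend on $\sigma$. We call it *blind* if $\psi$ does not depend on $\sigma$ either.

### A. The Fundamental Limits

For $\sigma\le1$ we have $\mathbb E|Y_n|\le2$. Hence, even with feedback,
$$I(U;\hat U)\le\sum_n\big(h(Y_n)-h(Z_n)\big)\le N\log(C/\sigma).$$
The Shannon lower bound $I(U;\hat U)\ge\frac Mp\log(c/D_p)$ then gives $D_p(\sigma)\ge c\,\sigma^{pN/M}$. We say that a scheme has a *bounded gap* if
$$D_p(\sigma)\le C\sigma^{pN/M}\qquad\text{for all }0<\sigma\le1.$$
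Rescaling the inputs only rescales $\sigma$. So it suffices to construct schemes with bounded $\hat U$ and $\|X_n\|_{L^q}\le C$. For the same reason, averaging the input constraint over $n$ would not change the results.

## III. The Main Results

**Theorem 1.** *Let $M=1$ and $N\ge2$. A blind feedback scheme with a bounded gap exists if and only if*
$$\frac1p+\frac{N-1}{q}>1. \tag{1}$$
*If (1) holds, feedback of $Y_1$ alone suffices. If (1) fails, every blind scheme has $\limsup_{\sigma\to0}\sigma^{-pN}D_p(\sigma)=\infty$, even when the encoder has private randomness.*

The scheme is given in Section IV and analyzed in Section V-A. The converse is proved in Section VI. The next theorem, proved in Section V-B, shows that the obstruction lies at the decoder.

**Theorem 2.** *Let $M=1$, $N\ge2$ and $0<p<\infty$. There is a channel-agnostic scheme with a bounded gap that satisfies the peak constraint, feeds back only $Y_1$, and has a decoder depending on $\sigma$.*

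For the distortion measure and input constraint of [8], exactly one pair $(M,N)$ is exceptional.

**Corollary 1.** *Let $p=q=2$ and $M,N\ge1$. A blind feedback scheme with a bounded gap exists if and only if $(M,N)\ne(1,2)$.*

The proof is in Section V-C. We do not optimize the constants, and we do not determine how fast the loss must grow when (1) fails.

## IV. An Achievable Scheme for $M=1$

Assume (1). Choose $m>\max\{1,pN\}$ with $N/m+(N-1)/q>1$. This inequality reads $(m-1)/m<(N-1)(1/m+1/q)$. We can therefore choose $\alpha$ and $\kappa$ with
$$1<\alpha<\frac m{m-1},\qquad 0\le\kappa<\frac\alpha q,\qquad \frac1{N-1}<\kappa+\frac\alpha m, \tag{2}$$
where the middle condition is replaced by $\kappa=0$ if $q=\infty$. We also use a small $\eta\in(0,\frac12]$, a large even integer $a\ge8$, and the base $b=a^2$, with $b^{m-1}\ge2$.

### A. Preliminaries: An Overlapping Expansion

Define a distribution on $\{0,\dots,2b-2\}$ by
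$$\pi_0=\pi_{2b-2}=b^{-m},\qquad \pi_{b-2}=\pi_b=b^{-1}-b^{-m},\qquad \pi_{b-1}=b^{-1},$$
and $\pi_j=1/(2b)$ for all other $j$.

**Definition 1.** The only *cell* of level $0$ is $[0,1)$. A cell $I$ of level $l-1$ is cut into intervals labeled by $(\zeta,\xi)\in\{0,\dots,a-1\}\times\{0,\dots,2b-2\}$, of lengths $|I|\pi_\xi/a$. Each of these is cut into the least number of equal intervals of length at most $b^{-Nl}$. The resulting intervals keep the label and are the cells of level $l$.

Let $I_l$ be the level-$l$ cell containing $U$, and let $(\zeta_l,\xi_l)$ be its label. Then $\zeta_l$ is uniform, $\xi_l\sim\pi$, and $\zeta_l,\xi_l,I_{l-1}$ are independent. The first channel input is
$$X_1=\sum_{l\ge1}\xi_l\,b^{-l}\in[0,2]. \tag{3}$$
We need three lemmas, whose proofs are in the Appendix.

**Lemma 1.** *$X_1$ has a density $\varphi\le1$, and for almost every $x\in[0,2]$,*
$$c\min\{x,2-x\}^{m-1}\le\varphi(x)\le C\min\{x,2-x\}^{m-1}.$$

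A level-$l$ cell $I$ determines $x_I=\sum_{i\le l}\xi_ib^{-i}$. Define its *weight at $y$* as
$$\nu_y(I)=|I|\,b^l\varphi\big(b^l(y-x_I)\big).$$
This is the density of $X_1$ on the event $\{U\in I\}$. Hence, for almost every $y$, the weight of each cell is the sum of the weights of its children, and each value of $\zeta$ receives a fraction $1/a$ of it. We ignore the exceptional null sets, since $X_1$ and $Y_1$ have densities.

**Lemma 2.** *The variables $\Lambda_l=b^{-(N-1)l}/\nu_{X_1}(I_l)$ satisfy $\Lambda_l\ge1$ and $\sup_l\mathbb E\Lambda_l^\alpha<\infty$.*

**Definition 2.** Consider a string $d_1,d_2,\dots$ over $\{0,\dots,g-1\}$, with $g\ge4$ even. For even $r\in\{0,\dots,g-2\}$, its *rotation by $r$* has digits $d_i+r \bmod g$. The letters $0$ and $g-1$ are *extreme*. Let $\mathrm{run}_r(j)$ be the number of consecutive extreme digits directly after position $j$ in the rotated string. For $k\ge0$, put
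$$R_r(k)=\sup_{j\ge0}\big(\mathrm{run}_r(j)-\eta|j-k|\big).$$
The *best rotation at $k$* is the least $r$ minimizing $R_r(k)$.

**Lemma 3.** *For i.i.d. uniform digits and $s\ge0$, we have $\mathbb P(\min_rR_r(k)>s)\le C(2/g)^{gs/2}$, where $C$ depends only on $g$ and $\eta$.*

Finally, we arrange the weights along a line. Given $y$ and an even $r<a$, assign $V_y^r([0,1))=[0,\varphi(y))$. Recursively, divide $V^r_y(I)$ into half-open intervals $V^r_y(I')$ of lengths $\nu_y(I')$, one for each child $I'$. Order the children by $\zeta+r\bmod a$, breaking ties by their position in $[0,1)$.

### B. The Scheme

**• Encoding.** Send (3) and observe $Y_1$, and hence $Z_1$. Let $\Delta_l$ be the distance from $X_1$ to the ends of $[x_{I_l},x_{I_l}+2b^{-l}]$. These intervals are nested, so $\Delta_l$ is nonincreasing. Put
$$J=\max\{l\ge0:\ 2|Z_1|\le\Delta_l\}.$$
If there is no such $l$, put $J=-1$ and send zeros in the remaining shots. Otherwise, proceed as follows.

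1. Let $r_1$ be the best rotation at $J$ of $(\zeta_l)_{l\ge1}$. Let $v$ be the point of $V_{Y_1}^{r_1}(I_J)$ at relative position $\sum_{i\ge1}\zeta_{J+i}a^{-i}$.
2. Deal the base-$b$ digits of $v$ in round-robin order into strings indexed by $n=2,\dots,N$. Apply to string $n$ its best rotation $r_n$ at $J$. Let $w_n\in[0,1]$ be the number with the resulting base-$b$ digits.
3. Let $A$ be the least power of two with
$$A\ge\max_{0\le l\le J}b^{-\eta(J-l)}\Lambda_l^\kappa. \tag{4}$$
4. Send $X_n=A\,(b^2+br_1+r_n+w_n)$ for $n=2,\dots,N$.

Note that $A\ge1$, and that $br_1+r_n$ is even and at most $b^2-2$. So each triple $(A,r_1,r_n)$ occupies its own *slot* of length $A$, and distinct slots are at distance at least $1$.

**Remark 1 (Intuition).** In (3), no signal level is left empty. Instead, the input range of each cell overlaps those of other cells, and $X_1$ is rarely near its ends. A cell $d$ levels above the noise loses sight of $Y_1$ with probability of order $b^{-md}$. This multiplies the distortion by at most about $b^{pNd}$, which explains the choice $m>pN$. The price is that some cells have very small weight. The amplitude $A$ magnifies those cells, and (1) says that the input constraint can pay for it.

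**• Decoding.** For $n\ge2$, find the slot nearest to $Y_n$ and project $Y_n$ onto it. This gives estimates of $A$, $r_1$, $r_n$ and $w_n$, where $r_1$ is read from shot 2. Undo the rotations and interleave the digits to obtain $\hat v$. The cells $I$ with $\hat v\in V^{r_1}_{Y_1}(I)$ shrink to a point, which is declared as $\hat U$. If there are no such cells, declare $\hat U=0$.

Neither terminal uses $\sigma$.

## V. Performance Analysis

### A. Achievability in Theorem 1

Let $k=\max\{0,\lfloor\log_b(1/\sigma)\rfloor\}$. Lemma 1 gives $\mathbb P(\Delta_l<\delta)\le C(b^l\delta)^m$. Also $\Delta_l\le b^{-l}$, and $Z_1$ is independent of $\Delta_l$. Therefore, for every $\sigma>0$,
$$\mathbb P(J<l)\le Cb^{-m(k-l)}\quad(0\le l\le k),\qquad \mathbb P(J\ge l)\le Cb^{-(l-k)}\quad(l\ge k). \tag{5}$$
If $0\le l\le J$, then $Y_1$ lies in the input range of $I_l$, at distance at least $\Delta_l/2$ from its ends. So Lemma 1 gives
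$$\nu_{Y_1}(I_l)\ge c\,\nu_{X_1}(I_l)=c\,b^{-(N-1)l}/\Lambda_l. \tag{6}$$

Call a random variable *tame* if any prescribed moment of it is bounded uniformly in $\sigma\le1$ once $a$ is large and $\eta$ is small. Products and fixed positive powers of tame variables are tame. We use only finitely many moments, whose orders do not depend on $a$ or $\eta$. Hence one choice of $a$ and $\eta$ serves throughout.

By (5), $b^{\eta|J-k|}$ is tame. So is $G=1+b^k\max_n|Z_n|$. Let $R$ be the largest of the $N$ values $R_{r_n}(k)$, each computed for its own string, with $R=0$ if $J=-1$.

**Proposition 1.** *We have $\|X_n\|_{L^q}\le C$ for all $\sigma>0$, and $b^R$ is tame.*

*Proof.* If $q=\infty$, then $A=1$. Otherwise,
$$A^q\le2^q\,b^{\eta q|J-k|}\sum_{l\ge0}b^{-\eta q|l-k|}\Lambda_l^{\kappa q}.$$
Since $\kappa q<\alpha$, Hölder's inequality, (5) and Lemma 2 bound the expectation for small $\eta$.

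Next we compare $v$ with a uniform variable. The number $\sum_i\zeta_{l+i}a^{-i}$ is uniform and independent of $(I_l,X_1,Z_1)$, and this triple determines whether $J\ge l$. For a Borel set $B$, (6) therefore gives
$$\mathbb P(J=l,\ r_1=r,\ v\in B\mid Z_1)\le C\int_0^2\sum_{I\text{ of level }l}|B\cap V^r_y(I)|\,dy\le C|B|.$$
Summing over $r$ and $l$ and using (5), we get
$$\mathbb P(J\ge0,\ v\in B)\le C\sum_l\min\{|B|,b^{-|l-k|}\}\le C|B|^{1/2}.$$
Thus Lemma 3 applies to the strings dealt from $v$, with its bound replaced by a constant times the square root. It applies to $(\zeta_l)$ directly. So $b^{\min_rR_r(k)}$ is tame for each string. Finally, $R_r(\cdot)$ is $\eta$-Lipschitz, so
$$R_{r_n}(k)\le\min_rR_r(k)+2\eta|J-k|.\qquad\blacksquare$$

From now on, $\sigma\le1$. The event $\max_n|Z_n|\ge\frac12$ has probability $O(\sigma^{pN})$, and the error is at most $1$. We work on its complement, where all slots are read correctly.

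**Proposition 2.** *If $J\ge0$, then, with the tame variable $H=b^{2R+6}G^2$,*
$$|\hat v-v|\le\big(Hb^{-k}A^{-1/(1+\eta)}\big)^{N-1}.$$

*Proof.* Put
$$e=\lceil2(R+2+\log_bG)\rceil,\qquad j=k+\Big\lfloor\frac{\log_bA}{1+\eta}\Big\rfloor-e.$$
Then $b^{-j}\le Hb^{-k}A^{-1/(1+\eta)}$, so the claim is trivial if $j\le0$. Otherwise, observe that $j+\eta|j-k|\le k+\log_bA-e/2$. The digit of $w_n$ at position $j+\mathrm{run}_{r_n}(j)+1$ is not extreme. Hence
$$\operatorname{dist}(w_n,b^{-j}\mathbb Z)\ge b^{-j-\eta|j-k|-R-1}\ge b^{1-k}G/A>|Z_n|/A.$$
So the first $j$ digits of every string are correct, and $|\hat v-v|\le b^{-(N-1)j}$. $\blacksquare$

Call level $l$ *resolved* if $l\le J$ and $|\hat v-v|<\nu_{Y_1}(I_l)$.

**Proposition 3.** *For $0\le l\le k$, level $l$ is unresolved with probability at most $Cb^{-(1-\eta)m(k-l)}$.*

*Proof.* The event $J<l$ is covered by (5). By (2), we can fix $\gamma>0$ with $\frac1{N-1}-\kappa<\gamma<\frac\alpha m$. For small $\eta$, we then have $\frac1{N-1}-\frac\kappa{1+\eta}\le\gamma$. If $l\le J$ is unresolved, then (4), (6) and Proposition 2 imply
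$$H\,b^{\eta|J-k|}\Lambda_l^\gamma\ge c\,b^{(1-\eta)(k-l)}.$$
Since $\gamma m<\alpha$, the left side has a bounded $m$th moment by Hölder's inequality and Lemma 2. Markov's inequality completes the proof. $\blacksquare$

Let $L\in\{-1,\dots,k\}$ be maximal such that levels $0,\dots,L$ are all resolved. Fix $m'\in(pN,m)$. By Proposition 3, $\mathbb E\,b^{m'(k-L)}\le C$ for small $\eta$.

Let $l^*$ be the last position in $\{1,\dots,L\}$ at which the rotated digit $\zeta_l+r_1\bmod a$ is not extreme, with $l^*=0$ if there is none. Then $L-l^*\le R+\eta(k-l^*)$, that is,
$$k-l^*\le\frac{k-L+R}{1-\eta}.$$
If $l^*\ge1$, the distance from $v$ to the ends of $V^{r_1}_{Y_1}(I_{l^*-1})$ is at least $\nu_{Y_1}(I_{l^*-1})/a\ge\nu_{Y_1}(I_{l^*})$. Since $l^*$ is resolved, $\hat v$ lies in that interval too. Thus $|\hat U-U|\le b^{-N(l^*-1)}$, which also holds for $l^*=0$. For small $\eta$, Hölder's inequality gives
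$$D_p(\sigma)\le C\sigma^{pN}+Cb^{-pNk}\,\mathbb E\,b^{pN(k-L+R)/(1-\eta)}\le C\sigma^{pN}.$$
This proves achievability in Theorem 1.

### B. Proof of Theorem 2

A decoder that knows $k$ can locate a carry from its position modulo a small number. Keep $b$, $k$ and $G$ as above, and fix an integer $K>2pN+1$. Deal the base-$b$ digits of $U$ into $N$ strings, and send the number $X_1$ whose digits form the first string.

Now let $J\ge0$ be maximal with $|Z_1|\le b^{-J}$, and let $J=0$ if $|Z_1|>1$. Put $e=\lfloor b^JX_1\rfloor-\lfloor b^JY_1\rfloor\in\{-1,0,1\}$ if $J\ge1$, and $e=0$ otherwise. Let $d\ge1$ be least such that $X_1$ and $Y_1\bmod1$ share their first $(J-d)_+$ digits. If $d>s\ge1$, then $X_1$ is within $b^{-J}$ of $b^{s-J}\mathbb Z$. Hence
$$\mathbb P(d>s)\le2b^{-s},\qquad \mathbb P(J\ge k+s)\le Cb^{-s},\qquad b^{(k-J)_+}\le bG. \tag{7}$$

Send each remaining string after its best rotation at $J$, in a slot that identifies the rotation. In shot 2, the slot also identifies $(d,\,e,\,J\bmod Kd)$. There are $O(d)$ such slots for each $d$. Give each of them length $d^{-3}$, with an empty margin $d^{-3}$ on either side. The total length is finite, so the inputs are bounded.

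By (7) and Markov's inequality, a slot is misread with probability $O(\sigma^{pN})$. Otherwise, apply Lemma 3 and the proof of Proposition 2, with $A=1$ and with $d^3G$ in place of $G$. Strings $2,\dots,N$ then have at least $k-\log_bH$ correct leading digits, with $H$ tame.

For the first string, the decoder finds $\hat J\equiv J\pmod{Kd}$ in $[k-d,\,k+(K-1)d)$. It takes the first $\hat J$ digits of $Y_1\bmod1$, or none if $\hat J\le0$. It adds $e$ to the block formed by the last $\min\{d,\hat J\}$ of them, discarding any carry out of the block.

If $\hat J=J$, all $J$ digits are correct. Otherwise, $d<k-J$ or $d\le(J-k)/(K-1)$, and the first $\min\{J,\hat J\}-d$ digits are correct. In every case, at least $k-\delta$ leading digits are correct, where
$$\delta=2(k-J)_++\frac{2(J-k)_+}{K-1}.$$
By (7), $\mathbb E\,b^{pN\delta}\le C$. Since $|\hat U-U|\le b^{-Nk}\max\{b^\delta,H\}^N$, the theorem follows. $\blacksquare$

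### C. Proof of Corollary 1

The Peano curve $\mathcal P:[0,1]\to[0,1]^M$ preserves Lebesgue measure, is one-to-one outside a null set, and is Hölder continuous of order $1/M$ [11]. So $U'=\mathcal P^{-1}(U)$ is uniform, and $\|\mathcal P(\hat U')-U\|^2\le C|\hat U'-U'|^{2/M}$.

For $N=1$, send $U'$ uncoded and clip the output. For $N\ge2$, apply Theorem 1 to $U'$ with $p=2/M$ and $q=2$. Condition (1) becomes $M+N>3$. The only remaining pair is $(1,2)$, which the converse excludes. $\blacksquare$

## VI. The Converse

Suppose that (1) fails, so that $p\ge1$, with $q=\infty$ if $p=1$. Suppose also that a blind scheme has $D_p(\sigma)\le C\sigma^{pN}$ for all small $\sigma$. We derive a contradiction.

We first show that the fixed decoder can serve, for each $y_1$, essentially only those source values that the first encoder sends near $y_1$. These values leave gaps at every scale. As $y_1$ increases, the gaps must move or disappear, and the costs of these changes add up over the scales.

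Throughout, $\sigma$, $t\ge1$ and $T$ are powers of two. We take $T$ large, and then $\sigma$ small depending on $T$. **The constants in this section do not depend on $T$.**

### A. The Volume Available to the Decoder

Define the increasing events
$$\mathcal E_t=\Big\{|\hat U-U|\le t\sigma^N,\ \max_{n\ge2}|X_n|\le t^{(p-1)/(N-1)}\Big\}.$$
If $p>1$, then $p(N-1)/(p-1)\le q$. If $p=1$, the input condition holds almost surely. In both cases, $\sum_tt^p\,\mathbb P(\mathcal E_t^c)\le C$.

Let $\mu$ be the law of $(U,X_1)$. For $w=(u,x)$, let $\theta_\sigma(w)$ be the least $t$ with $\mathbb P(\mathcal E_t^c\mid w)\le0.01$. Since $\mu(\theta_\sigma>t)\le100\,\mathbb P(\mathcal E_t^c)$,
$$\int\theta_\sigma^p\,d\mu\le C. \tag{8}$$

Let $\lambda_t$ be the image, under $y\mapsto(\psi(y),y_1)$, of Lebesgue measure on
$$\Big\{y\in\mathbb R^N:\ |y_1|\le6,\ \max_{n\ge2}|y_n|\le2t^{(p-1)/(N-1)}\Big\}.$$
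It increases with $t$ and has total mass $Ct^{p-1}$. Neither $\mu$ nor $\lambda_t$ depends on $\sigma$. This is where blindness is used.

Let $|x|\le4$ and $t=\theta_\sigma(w)$, and let $S\subset[x\pm2\sigma]$ be a Borel set with $|S|\ge\sigma/2$. Then $\mathbb P(Y_1\in S\mid w)>0.025$. For small $\sigma$, the events $Y_1\in S$, $\mathcal E_t$ and $\max_n|Z_n|\le1$ therefore hold together with conditional probability at least $0.01$. The conditional density of $(Y_1,\dots,Y_N)$ is at most $\sigma^{-N}$, with or without feedback and private randomness. Hence
$$\lambda_t\big([u\pm t\sigma^N]\times S\big)\ge\sigma^N/100. \tag{9}$$

We now transfer (9) to $\mu$. Put
$$F(t)=C_1t^{p-1}\min\{t^{1/(4N)},\log T\}.$$
Take the Lebesgue decomposition of each $\lambda_t$, $t\le T$, with respect to $\mu$. By Markov's inequality, the set on which some density exceeds its $F(t)$ has $\mu$-measure at most
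$$\frac C{C_1}\sum_{t\le T}\Big(t^{-1/(4N)}+\frac1{\log T}\Big)\le\frac18,$$
for a suitable $C_1$ independent of $T$. Remove this set and a null set carrying the singular parts. Since $\mu(|x|\le4)\ge3/4$, there is a compact $\Gamma\subset[0,1)\times[-4,4]$ with $\mu(\Gamma)\ge1/2$, on whose subsets $\lambda_t\le F(t)\mu$ for all $t\le T$. Write $\mu_\Gamma$ for the restriction of $\mu$ to $\Gamma$.

Let $B_w=[u\pm T\sigma^N]\times[x\pm2\sigma]$. Call $w\in\Gamma$ *exceptional* if $\lambda_T(B_w\setminus\Gamma)>\sigma^N/200$. Since $U$ is uniform, Fubini's theorem gives
$$\int\lambda_T(B_w\setminus\Gamma)\,d\mu_\Gamma\le2T\sigma^N\,\lambda_T\big\{z:\ 0<\operatorname{dist}(z,\Gamma)\le T\sigma^N+2\sigma\big\}=o(\sigma^N).$$
So the exceptional set has measure $o(1)$ as $\sigma\to0$.

Put $\tau_\sigma=T$ on the exceptional set, and $\tau_\sigma=\min\{\theta_\sigma,T\}$ on the rest of $\Gamma$. For small $\sigma$, we have $\int\tau_\sigma^p\,d\mu_\Gamma\le C$. Moreover, if $t=\tau_\sigma(w)<T$ and $S$ is as in (9), then
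$$\mu_\Gamma\big([u\pm t\sigma^N]\times S\big)\ge\frac{\sigma^N}{200F(t)}. \tag{10}$$

### B. Atoms and Gaps

A *row* at noise $\sigma$ is an interval $S=[j\sigma,(j+1)\sigma)$. Let $Q$ be a dyadic interval of length $t\sigma^N$, with $1\le t\le T$. The box $Q\times S$ is *heavy* if
$$\mu_\Gamma(Q\times S)\ge\frac{\sigma^N}{600F(t)}.$$
A heavy box is an *atom* if no heavy box of the same row has a shorter base contained in $3Q$. Its *position* is the center of $Q$. Atoms are disjoint and finite in number. All distances to atoms refer to their positions.

Starting from a heavy box, pass repeatedly to a shorter heavy box as in this definition. This reaches an atom within $3|Q|$ of the center of $Q$. The interval in (10) is covered by three dyadic intervals of length $t\sigma^N$, one of which must be the base of a heavy box. Consequently:

$(*)$ *If $\tau_\sigma(w)<T$, then the row containing $x$ and both adjacent rows each have an atom within $5\tau_\sigma(w)\sigma^N$ of $u$.*

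Let $\bar\tau=\max\{\tau_\sigma,\tau_{2\sigma}\}$. The *stride* $h$ of an atom is the minimum of $\bar\tau$ over the points of $\Gamma$ in it.

**Proposition 4.** *Let $C_2=6\cdot2^N$.*

*(a) If an atom has stride $h<T$, then both adjacent rows, and the row at noise $2\sigma$ containing its row, each have an atom within $C_2h\sigma^N$ of it.*

*(b) For every $z\ge1$,*
$$\sigma^N\sum_{\text{atoms with }h\ge z}\frac h{\min\{h^{1/(4N)},\log T\}}\le C\int_{\bar\tau\ge z}\bar\tau^p\,d\mu_\Gamma\le C.$$

*Proof.* For (a), apply $(*)$ at both noise levels to a point attaining the minimum.

For (b), consider an atom with base $Q$ of length $t\sigma^N$. If one of its points had $\tau_\sigma\le t/2$, then (10) would give a shorter heavy box with base in $3Q$. So $h\ge t$, and the atom has mass at least $\sigma^N/(600F(h))$. On it, $\bar\tau\ge h$. Summing over the disjoint atoms proves (b). $\blacksquare$

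Let $\ell_s=(2^s\sigma)^N$, and let $\mathcal D_s$ be the set of dyadic subintervals of $[0,1)$ of length $\ell_s$. For an interval $I$, let $f(I)$ be the number of rows at noise $\sigma$ that have an atom positioned in $I$.

**Proposition 5.** *Let $s\ge1$ and $2^{Ns}\le\sqrt T$. The average of $f$ over $\mathcal D_s$ is at most $C2^s$. Moreover, $f(I)\ge c2^s$ for a fraction at least $c$ of the intervals $I\in\mathcal D_s$.*

*Proof.* Start from an atom at noise $\sigma$, and use Proposition 4(a) to pass to atoms at noise $2\sigma,4\sigma,\dots$. Stop at noise $2^{s-d}\sigma$ as soon as the current stride is at least $2^{(N-1/2)d}$. This happens at $d=0$ at the latest. A step taken at stage $d$ has stride less than $T$ and moves by at most $C_22^{-d/2}\ell_s$. So the total movement is at most $C\ell_s$.

Since $(N-\frac12)(1-\frac1{4N})\ge N-\frac34$, Proposition 4(b) bounds the number of stopping atoms at stage $d$ by
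$$C(2^{s-d}\sigma)^{-N}2^{-(N-3/4)d}=C\ell_s^{-1}2^{3d/4}.$$
Each accounts for at most $C2^{s-d}$ pairs consisting of an interval of $\mathcal D_s$ and a row at noise $\sigma$. Summing over $d$ gives $\sum_If(I)\le C2^s/\ell_s$.

For the lower bound, choose a constant power of two $t_0$ with $\mu_\Gamma(\tau_{2^s\sigma}\le t_0)\ge1/4$. Take $w$ in this set. Its row at noise $2^s\sigma$ consists of $2^s$ rows at noise $\sigma$. Inequality (10), at noise $2^s\sigma$, applies to the union of any half of them. So at least half of these rows $S$ satisfy
$$\mu_\Gamma\big([u\pm t_0\ell_s]\times S\big)\ge\frac{2^{1-s}\ell_s}{200F(t_0)}\ge\frac{\sigma^N}{200F(t_02^{Ns})}.$$
For large $T$ we have $t_02^{Ns}\le T$. Each such row then has a heavy box of base length $t_0\ell_s$, and an atom within $5t_0\ell_s$ of $u$. Thus $u$ is within $5t_0\ell_s$ of some $I\in\mathcal D_s$ with $f(I)\ge c2^s$. Since $U$ is uniform, there are at least $c/\ell_s$ such intervals. $\blacksquare$

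A *gap* is the open interval between two consecutive atoms of a row at noise $\sigma$. Gaps in different rows are regarded as distinct.

**Proposition 6.** *Let $T^{1/4}\le2^{Ns}\le T^{1/2}$. A fraction at least $c$ of the intervals $I\in\mathcal D_s$ satisfy $f(3I)\le C2^s$ and contain a gap of length at least $c\ell_s$.*

*Proof.* Let $\rho=2^e$ be a constant to be chosen. For $i=1,2$, let $f_i(I)$ be the sum of $f$ over the members of $\mathcal D_{s-ie}$ inside $I$. Proposition 5 gives two facts, with constants independent of $\rho$:

- $f_1(I)\ge c2^s\rho^{N-1}$ for a fraction at least $c$ of the intervals $I$.
- The average of $\rho^{-N}f_2(I)+2f(I)$ is at most $C2^s\rho^{N-2}$. Here we use $N\ge2$.

Suppose that $I$ contains no gap of length at least $\ell_{s-2e}$. Then, in each row, the members of $\mathcal D_{s-2e}$ inside $I$ that contain an atom are consecutive. Counting the members of $\mathcal D_{s-e}$ that they meet gives
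$$f_1(I)\le\rho^{-N}f_2(I)+2f(I).$$
By Markov's inequality, the right side reaches $c2^s\rho^{N-1}$ for a fraction at most $C/\rho$ of the intervals. Choose $\rho$ large. A second use of Markov's inequality discards the intervals with $f(3I)>C2^s$, for a large $C$. $\blacksquare$

### C. Completion of the Proof

For a gap $\mathcal G$, let $h(\mathcal G)$ be the largest stride among its two end atoms and the atoms of the next row that lie in $\mathcal G$. Each atom enters this definition for at most three gaps. Put $\delta(\mathcal G)=C_2h(\mathcal G)\sigma^N$.

Suppose that $h(\mathcal G)<T$ and $\delta(\mathcal G)<|\mathcal G|/4$. By Proposition 4(a), the next row has an atom within $\delta(\mathcal G)$ of each end of $\mathcal G$. Also, each of its atoms inside $\mathcal G$ is within $\delta(\mathcal G)$ of an end. So the next row has a gap whose ends are within $\delta(\mathcal G)$ of those of $\mathcal G$. Call it the *successor* of $\mathcal G$.

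Take $s$, $I$ and a gap $\mathcal G_0$ from Proposition 6. Follow its successors $\mathcal G_1,\mathcal G_2,\dots$, and stop at the first $j$ with
$$\sum_{i\le j}\delta(\mathcal G_i)\ge|\mathcal G_0|/8.$$
Up to and including that step, each end has moved by less than $|\mathcal G_0|/8$. So the gaps lie in $3I$ and have lengths between $\frac34|\mathcal G_0|$ and $\frac54|\mathcal G_0|$. Before that step, a successor exists, because $\delta(\mathcal G_i)<|\mathcal G_0|/8\le\sqrt T\sigma^N$.

Each row visited has atoms in $3I$, so the process stops after at most $f(3I)\le C2^s$ rows. On stopping, $\sum_ih(\mathcal G_i)\ge c2^{Ns}$.

Put $z=T^{1/(5N)}$. The terms with $h(\mathcal G_i)<z$ contribute at most $C2^sz$. This is negligible compared with $2^{Ns}$, since $2^{(N-1)s}\ge T^{1/(4N)}$. Hence
$$\sum_{i:\ h(\mathcal G_i)\ge z}h(\mathcal G_i)\ge c2^{Ns}.$$

Sum this over the at least $c/\ell_s$ intervals $I$ and the at least $c\log T$ admissible values of $s$. A gap visited from $(s,I)$ lies in $3I$ and has length between $c\ell_s$ and $2\ell_s$. So each gap, and hence each atom, is counted a bounded number of times. We obtain
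$$\sigma^N\sum_{\text{atoms with }h\ge z}h\ge c\log T.$$
Proposition 4(b) now gives $\int_{\bar\tau\ge z}\bar\tau^p\,d\mu_\Gamma\ge c$.

Let $\bar\theta=\max\{\theta_\sigma,\theta_{2\sigma}\}$, which does not depend on $T$. The exceptional points contribute $T^p\,o(1)$ to the last integral. Thus, for every large $T$ and all sufficiently small $\sigma$,
$$\int\min\{\bar\theta,T\}^p\,\mathbf 1\{\bar\theta\ge T^{1/(5N)}\}\,d\mu\ge c. \tag{11}$$

Apply (11) to $T_1,\dots,T_K$, where $T_{i+1}=T_i^{5N}$, at one $\sigma$ small enough for all of them. The $K$ integrands add up to at most $3\bar\theta^p$. By (8), $Kc\le C$. Since $K$ is arbitrary, this is a contradiction, and Theorem 1 is proved. $\blacksquare$

## Appendix: Proofs of the Lemmas

*Proof of Lemma 1.* Each residue class modulo $b$ has $\pi$-probability $1/b$. By induction, $\sum_{i\le l}\xi_ib^{l-i}$ is uniform modulo $b^l$. So $X_1$ is uniform modulo $1$. It therefore has a density, with $\varphi(x)+\varphi(x+1)=1$ almost everywhere on $[0,1]$.

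Conditioning on $\xi_1$ gives
$$\varphi(x)=b\sum_j\pi_j\,\varphi(bx-j).$$
For $1/b<x<2-1/b$, this is a convex combination of two of the numbers $b\pi_j$. Hence $b^{1-m}\le\varphi(x)\le1$ there. For $x<1/b$, it reads $\varphi(x)=b^{1-m}\varphi(bx)$. Iterating gives both bounds near $0$, and the symmetry of $\pi$ gives them near $2$. $\blacksquare$

*Proof of Lemma 2.* Put $\omega_l=b^{Nl}|I_l|\le1$. Then $\Lambda_l=1/(\omega_l\varphi(X'))$, where $X'=b^l(X_1-x_{I_l})$ has density $\varphi$ and is independent of $I_l$. Thus $\Lambda_l\ge1$. By Lemma 1,
$$\mathbb E\,\varphi(X')^{-\alpha}=\int_0^2\varphi^{1-\alpha}<\infty,$$
because $(m-1)(\alpha-1)<1$.

By Definition 1, $\omega_l=x/\lceil x\rceil\ge\min\{x,\frac12\}$, where $x=\omega_{l-1}b^N\pi_{\xi_l}/a$. Also, $m(\alpha-1)<\alpha$ gives $\sum_j\pi_j^{1-\alpha}\le(2+2^\alpha)b^\alpha$. Since $N\ge2$, $b=a^2$ and $a\ge8$,
$$\mathbb E\,\omega_l^{-\alpha}\le2^\alpha+(2+2^\alpha)\Big(\frac a{b^{N-1}}\Big)^\alpha\mathbb E\,\omega_{l-1}^{-\alpha}\le2^\alpha+\frac12\,\mathbb E\,\omega_{l-1}^{-\alpha}.$$
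As $\omega_0=1$, we get $\mathbb E\,\omega_l^{-\alpha}\le2^{\alpha+1}$ for all $l$. $\blacksquare$

*Proof of Lemma 3.* Each letter becomes extreme under exactly one of the $g/2$ rotations. Suppose that $R_r(k)>s$ for every $r$. Then each $r$ has a position $j_r$ followed by a block of $\lceil s+\eta|j_r-k|\rceil$ digits that are extreme under $r$. Blocks belonging to different rotations must be disjoint, so their digits are independent. A union bound over the positions gives
$$\mathbb P\Big(\min_rR_r(k)>s\Big)\le\Big(\sum_{j\in\mathbb Z}(2/g)^{s+\eta|j|}\Big)^{g/2}=C(2/g)^{gs/2}.\qquad\blacksquare$$
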